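# Limits of Radial Kernels for Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which differences between two concentrated distributions on the sphere of radius $\sqrt n$ in $\mathbb R^n$ can be read from the leading eigenvectors of a radial kernel. Cohen-Steiner and De Vitis showed that a non positive kernel can detect a difference of covariances. We show that this approach extends to the fourth moment and stops there. Suppose that two centered components first differ in their $k$-th moments, by $D$ in Frobenius norm. Then necessarily $D=O(\sqrt n)$. The separation needed is of order $1$ for $k=2$ and of order $n^{1/4}$ for $k=3,4$. For $k\ge5$ and any polynomial precision, we construct mixtures with $D=\Theta(\sqrt n)$ and exponentially small overlap on which every radial kernel fails, even with an infinite sample: thresholding the spectrum either keeps $\Omega(n)$ eigenvectors or gives an embedding that is exactly independent of the clusters. For isotropic components the last visible moment is the sixth.

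## 1 Introduction

A spectral clustering method attaches a matrix to a sample from a mixture and looks for the components in a few of its eigenvectors. In high dimensions, its success depends both on how far apart the components are and on the way in which they differ.

The best understood case is a difference of means. After the work of Dasgupta [6], Vempala and Wang [16] showed that PCA clusters spherical Gaussians at a separation independent of the dimension. Kannan, Salmasian and Vempala [11] treated log-concave components. Kothari, Steinhardt and Steurer [12], and later Li and Liu [14], used higher moments to reduce the required distance between the means under a Poincaré inequality.

When the means coincide, one may turn to a radial kernel $h(\|x-y\|)$. El Karoui [8] proved that smooth kernels at the usual scaling are essentially linear when the sample size is proportional to the dimension. In that regime, Couillet and Benaych-Georges [4] and Kammoun and Couillet [10] showed that cancelling the linear term lets a kernel separate Gaussians with close covariances. Amini and Razaee [1] gave dimension-free bounds for Lipschitz kernels.

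Our starting point is the work of Cohen-Steiner and De Vitis [3], who assume only that the components concentrate. They project the data on a sphere, apply an oscillating kernel and threshold its spectrum. This succeeds when the covariances are at Frobenius distance $D\gg n^{1/3}\log^{5/3}n$. Their kernel is not positive definite, and they leave open what positive kernels can achieve. Since their choice of kernel takes us from the first moment to the second, one may expect other choices to reach any given moment.

The negative results we know do not contradict this expectation. Cranston et al. [5] show that smooth distance kernels fail on an XOR mixture with a proportional sample. Rotation invariant kernels only capture low degree information in regression [7, 9] and in two-sample testing [17], but the accessible degree grows with the sample size.

In this paper we exhibit an obstruction that remains when the sample is infinite and the kernel is tailored to the mixture. Suppose that the moments of the components are those of the uniform measure on the sphere below order $q$, and agree with each other below order $k$. Let $D$ be the distance between their $k$-th moments, which is always $O(\sqrt n)$. For $q=2,3,4$, the separation that a low dimensional spectral embedding needs in the worst case has the following order.

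| | $k=q$ | $q<k\le 2q$ | $k>2q$ |
|---|---|---|---|
| All radial kernels | $1$ | $n^{1/4}$ | failure at $D=\Theta(\sqrt n)$ |
| Positive definite on the sphere | $1$ | at least $\sqrt{n/\log n}$ | failure at $D=\Theta(\sqrt n)$ |

The lower bounds are the main contribution. They hold for all bounded measurable kernels in the relevant class, and concern eigenvalues that are at least inverse polynomial relative to $\|h\|_\infty$. The cause is a feature that the two components share. Whenever a radial kernel responds to the difference between the components, it responds more strongly to this common feature, in many directions at once.

Sections 2 to 4 state the results, and Sections 5 to 7 prove them. Implicit constants may depend on $q$, $k$, the exponent $\alpha$ below, the concentration constants and the weights of the mixture. They never depend on the dimension, the sample size, the separation or the kernel. As in [3], "with arbitrarily high probability" means that any probability below $1$ can be reached by adjusting these constants.

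## 2 Radial kernels and matching moments

Let $S$ be the sphere of radius $\sqrt n$ centered at the origin. A probability measure has *$O(1)$-concentration* if every $1$-Lipschitz function deviates from its median by at least $t$ with probability $O(e^{-\Omega(t)})$. This follows from a Poincaré inequality $\mathrm{Var}f\le O(1)\,\mathbb E\|\nabla f\|^2$, see [13].

We consider mixtures of two measures $\mu_+,\mu_-$ on $S$ with $O(1)$-concentration. We write $z=\pm1$ for the label of a point $x$, and $\mu$ for the law of $(x,z)$. For $2\le q\le k$, the mixture has *type $(q,k)$* if

- the moments of $\mu_\pm$ of order less than $q$ are those of the uniform measure on $S$;
- $\mu_+$ and $\mu_-$ have the same moments of order less than $k$.

Thus $q=2$ describes centered components and $q=3$ isotropic ones. The case $q=4$ includes even isotropic components. The *separation* is
$$D=\|\mathbb E_{\mu_+}x^{\otimes k}-\mathbb E_{\mu_-}x^{\otimes k}\|_F .$$
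We show in Section 7.1 that concentration forces $D=O(\sqrt n)$.

For a bounded measurable $h$ and an i.i.d. sample $X$ of size $N\ge2$, the matrix $\Phi_h(X)$ has entries $h(\|x_a-x_b\|)/N$. Its infinite sample version is the operator $T$ on $L^2(\mu)$ with kernel $h(\|x-y\|)$. We denote by $\sigma_r$ the $r$-th largest singular value, and by $V_\lambda$ the span of the eigenfunctions of $T$ with eigenvalue at least $\lambda$ in absolute value. The *spectral embedding* at level $\lambda$ evaluates a basis of $V_\lambda$ at each point. *Centering* an operator or a matrix means compressing it to the orthogonal complement of the constants.

### 2.1 Main result

Let $n=2d$, and embed the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ in $S$ by
$$x(\theta)=\sqrt2\,(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_d,\sin\theta_d).$$
Let $M=\lfloor d/(4q)\rfloor$ and let $1\le m\le d/(4k)$ be an integer. Split the $d$ angles into $M$ *background blocks* $B$ of size $q$, $m$ *signal blocks* $I$ of size $k$, and $d_0\ge d/2$ *free* angles. Write $\theta_B$ or $\theta_I$ for the sum of the angles in a block. The mixture $\mathcal M(q,k,m)$ has equal weights, and its components have densities
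$$p_\pm(\theta)=\prod_B\Big(1+\tfrac12\cos\theta_B\Big)\prod_I\Big(1\pm\tfrac12\cos\theta_I\Big)$$
with respect to the uniform probability on $\mathbb T^d$.

**Proposition 1.** *The components of $\mathcal M(q,k,m)$ satisfy a Poincaré inequality, and the mixture has type $(q,k)$ if $q\le4$. Its separation is given by $D^2=k!\,m/2$. The sign of $\sum_I\cos\theta_I$ equals the label with probability at least $1-e^{-m/32}$.*

So the components hardly overlap once $m$ is large. Radial kernels nevertheless miss them.

**Theorem 1.** *Fix integers $q\ge2$, $j\ge1$, $k>jq$ and a real $\alpha>0$. There is $c>0$ such that the following holds for $\mathcal M(q,k,m)$ when $n$ is large and $m\le cn^{j/2}$. For every bounded measurable $h$ and every $\lambda>n^{-\alpha}\|h\|_\infty$:*

1. *if $\dim V_\lambda<cn^{k-jq}$, then $V_\lambda$ is orthogonal to the label $z$;*
2. *if $\dim V_\lambda<m$, then the spectral embedding at level $\lambda$ has the same law under $\mu_+$ and $\mu_-$.*

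*The same is true if $T$ is centered.*

Both conclusions are exact. In the second case, no processing of the embedding does better than a random guess.

Taking $j=1$ gives failure at $D=\Theta(n^{1/4})$ for all $k>q$. Taking $j=2$ gives failure at the largest possible order $D=\Theta(\sqrt n)$ for all $k>2q$, with a constant depending on $\alpha$. When $k>3q$ we may take $j=3$. The condition on $m$ is then automatic, so one sequence of mixtures with $D=\Theta(\sqrt n)$ serves for every $\alpha$. For $q\ge3$ the example is already isotropic and lies on $S$, so whitening and projecting the data change nothing.

For finite samples, Theorem 2 of [3] approximates kernel matrices by matrices determined by the labels. Here the opposite happens.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a random symmetric matrix $\Phi^0$, independent of the labels of the sample, such that with arbitrarily high probability*
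$$\|\Phi_h(X)-\Phi^0\|\le O\left(\sigma_{\lceil m/4\rceil}(\Phi_h(X))+\|h\|_\infty\Big(n^{-\alpha}+\sqrt{\tfrac{\log N}{N}}\Big)\right).$$

These statements do not cover eigenvalues below the stated precision, nor matrices that are not radial, such as degree-normalized Laplacians. Some restriction on the matrix is necessary, since Section 7.1 gives a non radial polynomial kernel that works for every $k$ once $D\gg1$.

### 2.2 Third and fifth moments

The following informal computation explains the exponents. It is not used in the proofs.

Take $q=2$, let $\Sigma$ be the common covariance, and put $t=\langle x,y\rangle$. Given $x$, the variance of $t$ is $x^T\Sigma x=v+\psi(x)$, where $v$ is constant and $\psi$ fluctuates by about $\sqrt n$.

A difference of third moments gives the kernel $t^3$ an eigenvalue of order $D^2$. But $t^3$ also contains the term $3(v+\psi(x)+\psi(y))\,t$. Subtracting $3vt$ keeps the kernel radial, whereas subtracting the rest does not. This leaves about $n$ eigenvalues of order $\sqrt n$, so we need $D^2\gg\sqrt n$.

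In $t^4$, the term quadratic in $\psi$ has size $n$ but bounded rank, and is harmless. In $t^5$, it is multiplied by $t$ and creates about $n$ eigenvalues of order $n$. This is as large as $D^2$ can ever be. Theorem 1 says that no choice of $h$ removes these terms and keeps the signal.

## 3 Positive definite kernels

Call $h$ *positive definite on $S$* if all its kernel matrices on $S$ are positive semidefinite. This is weaker than positivity on $\mathbb R^n$. Informally, such a kernel cannot even cancel the term $3vt$ above, and the obstruction becomes stronger.

**Theorem 2.** *Fix $k>q\ge2$ and $\alpha>0$. For kernels that are positive definite on $S$, the conclusions of Theorem 1 with $j=1$ and of Corollary 1 hold under the weaker condition $m\le cn/\log n$.*

Here $\|h\|_\infty=h(0)$. Some comparison of $\lambda$ with $h(0)$ is needed for positivity to have any content, since a large enough diagonal makes any kernel matrix positive without changing its eigenvectors.

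Together with the next section, this addresses the question about positive kernels raised in [3]. For centered components on $S$, positivity costs nothing at the second moment. At the third and fourth moments, giving it up lowers the required separation from nearly $\sqrt n$ to $n^{1/4}$.

## 4 Moment based clustering

We now match the lower bound for $q\le k\le2q$. Let $Z_p(x,y)$ be the zonal harmonic of degree $p$ on $S$, that is, the Gegenbauer polynomial in $\langle x,y\rangle$ normalized to have leading term $\langle x,y\rangle^p/p!$. For instance $Z_1=\langle x,y\rangle$ and $Z_2=(\langle x,y\rangle^2-n)/2$. On $S$, each $Z_p$ is radial and positive definite.

> **Algorithm** MomentClustering$(X)$
>
> 1. For $q\le j<k$, let $\gamma_j$ be the average of the $N^2$ numbers $Z_j(x_a,x_b)$.
> 2. Let $\Phi$ be the centered matrix of the radial kernel $Z_k-\sum_{j=q}^{k-1}\gamma_jZ_{k-j}$.
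> 3. If $k=2q$, let $\hat v$ be the centered version of the vector $\big(N^{-3/2}\sum_bZ_q(x_a,x_b)\big)_a$. Otherwise let $\hat v=0$.
> 4. Return the signs of the dominant eigenvector of $\Phi-\hat v\hat v^T$.

Step 3 only serves to discard one uninformative eigenvector.

**Theorem 3.** *Consider any mixture of type $(q,k)$ with $2\le q\le k\le2q$, and let $R\ge1$. Assume $D\ge R$ if $k=q$, and $D\ge Rn^{1/4}$ if $k>q$. If $N=\Omega(n^k\log n)$, then with arbitrarily high probability the centered label vector makes an angle $O(1/R)$ with the span of the two dominant eigenvectors of $\Phi$, and the algorithm misclassifies an $O(1/R^2)$ fraction of the sample.*

The kernel is bounded by $O(n^k)$, and the proof shows that the useful eigenvalue is $\Theta(D^2)$ for large $R$. So the method operates at the precision considered in Theorem 1, and the exponent $1/4$ is sharp for $q\le4$.

The condition for $k=q$ is sharp as well, because the likelihood ratio in $\mathcal M(q,q,m)$ lies between $3^{-m}$ and $3^m$. For two centered components on $S$, the normalized covariance separation $D/\sqrt n\gg n^{-1/6}\log^{5/3}n$ of [3] can thus be lowered to $n^{-1/2}$ and no further. We have not optimized the sample size. We also leave open whether Theorem 3 is sharp for $k>q\ge5$, where the torus no longer has the required moments.

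## 5 Proof of Theorem 1

The argument has three steps. Symmetry confines the label to an invariant subspace, the odd subspace. We then list some linear functionals of $h$, each of which forces many large singular values as soon as it is large. Finally, a Fourier expansion of $h$ shows that the same functionals control $T$ on the whole odd subspace.

We normalize $\|h\|_\infty=1$, and put $l=k-jq\ge1$ and $r=\binom{d_0}{l}$. We have $h(\|x(\theta)-x(\theta')\|)=K(\theta-\theta')$, where
$$K(\theta)=H\Big(\sum_i\cos\theta_i\Big),\qquad H(t)=h\big(2\sqrt{d-t}\big)\mathbf 1_{|t|\le d}.$$
Function spaces are complexified when convenient.

### 5.1 Symmetries of the mixture

*Proof of Proposition 1.* On each block, the density is bounded above and below on a torus of bounded dimension. Poincaré inequalities are stable under bounded perturbations, products and Lipschitz maps [2], which gives the first claim.

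A polynomial of degree $s$ in $x$ only involves frequencies of $\ell_1$ norm at most $s$. The nonzero frequencies of $p_\pm$ have norm at least $q$. So below order $q$ the moments are those of the uniform measure on the torus. That measure is even with identity covariance, hence agrees with the sphere up to order three.

Next, $p_+-p_-$ equals $\sum_I\cos\theta_I$ plus frequencies of norm greater than $k$. So the moments agree below order $k$. The Fourier coefficient of $(2\sum_i\cos\theta_i)^k$ at $\pm\mathbf 1_I$ is $k!$, whence
$$D^2=\iint\langle x,y\rangle^k\,d(\mu_+-\mu_-)^{\otimes2}=2m\cdot k!/4 .$$
Finally, under $\mu_\pm$ the variables $\cos\theta_I$ are independent with mean $\pm1/4$, and Hoeffding's inequality applies. ∎

Let $G$ be the group of translations of $\mathbb T^d$ that preserve all block sums. Let $\theta^*$ have one coordinate equal to $\pi$ in each signal block, and zeros elsewhere. The involution $\iota(\theta,z)=(\theta+\theta^*,-z)$ commutes with $G$, and both preserve $\mu$ and distances. Hence $T$ preserves the orthogonal decomposition
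$$L^2(\mu)=\mathcal L_{\rm even}\oplus\mathcal L_{\rm odd}\oplus\mathcal L_{\rm rest},$$
where the first two spaces consist of the $G$-invariant functions with $f\circ\iota=f$ and $f\circ\iota=-f$ respectively. We denote the restrictions of $T$ by $T_{\rm even}$, $T_{\rm odd}$ and $T_{\rm rest}$.

The label lies in $\mathcal L_{\rm odd}$. Since $\iota$ exchanges the components, any family of functions in $\mathcal L_{\rm even}$ has the same joint law under both.

**Lemma 1.** $\|T_{\rm rest}\|=\sigma_m(T_{\rm rest})$.

*Proof.* The space $\mathcal L_{\rm rest}$ is the sum of the isotypic spaces of the nontrivial characters of $G$, and $T$ preserves each of them. The group $G$ is a product of three families of identical tori, indexed by the free angles, the background blocks and the signal blocks. Each family has at least $m$ members.

Permuting the members of a family, or negating the angles of one member, preserves $\mu$ and distances. So $T$ has the same spectrum on characters related by these operations, and it suffices to show that each orbit has at least $m$ elements.

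Take a family on which the character is nontrivial. If it is trivial on some member, permutations produce at least $m$ different supports. Otherwise, negating one member at a time produces at least $m$ different characters, since a nontrivial character of a torus differs from its inverse. ∎

### 5.2 Spurious eigenvalues

By symmetry, the Fourier coefficient of $K$ at a frequency in $\{0,\pm1\}^d$ depends only on the number $v$ of nonzero entries. Call it $K_v$. For $s\le d_0$ and $u\le M$, define
$$\beta_{s,u}=\sum_{a,b\ge0}\binom{M-u}{a}\binom mb\,8^{-a-b}\,K_{s+q(u+a)+kb}. \tag{1}$$

**Lemma 2.** *For fixed $s\ge l$ and $u\ge0$, and large $n$, we have $|\beta_{s,u}|\le O(n^{-u/2})\,\sigma_r(T)$.*

*Proof.* For each $\xi\in\{0,1\}^d$ supported on exactly $s$ free angles, put
$$f_\xi=\mathbf 1_{z=1}\,e^{\mathrm i\langle\xi,\theta\rangle},\qquad g_\xi=f_\xi\sum_{\mathcal U}\prod_{B\in\mathcal U}\Big(\cos\theta_B-\tfrac14\Big),$$
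where $\mathcal U$ ranges over the sets of $u$ background blocks. Under $\mu_+$, the factors $\cos\theta_B-\frac14$ are independent and centered, with variance less than $1$. So $\|f_\xi\|\le1$ and $\|g_\xi\|^2\le\binom Mu$. Integrating over the free angles shows that each of the two families is orthogonal, and that $\langle Tf_\xi,g_{\xi'}\rangle=0$ for $\xi\ne\xi'$.

We compute the remaining entries by Parseval's formula on $\mathbb T^d$. The only nonzero Fourier coefficients of $1+\frac12\cos$ are $1$ at frequency $0$ and $\frac14$ at $\pm1$. At these frequencies, $(\cos-\frac14)(1+\frac12\cos)$ has coefficients $0$ and $\frac7{16}$. So a block of $\mathcal U$ must carry a nonzero frequency, and contributes the weight $7/32$. Any other block contributes $1$ or $1/8$, according to whether its frequency is zero or not. Including the weights of the mixture, we get
$$\langle Tf_\xi,g_\xi\rangle=\tfrac14\binom Mu\Big(\tfrac7{32}\Big)^u\beta_{s,u}.$$
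There are $\binom{d_0}{s}\ge r$ choices of $\xi$. Hence $\sigma_r(T)\ge\Omega(1)\binom Mu^{1/2}|\beta_{s,u}|$. ∎

### 5.3 The odd subspace

**Proposition 2.** *There is a constant $L$ such that, for large $n$ and all $1\le m\le d/(4k)$,*
$$\|T_{\rm odd}\|\le O(1)\sum_{i=1}^L\sum_{u=0}^L\sum_{s=l}^L m^i\,n^{u/2}\,|\beta_{s,u+ji}|+O(n^{-\alpha-1}).$$

*Proof.* For fixed $n$, both $T_{\rm odd}$ and the $\beta_{s,u}$ depend continuously on $K\in L^2(\mathbb T^d)$, and $\sum_i\cos\theta_i$ has a density. By mollification we may therefore assume that $H$ is smooth, bounded by $1$ and supported in $[-d-1,d+1]$. Then $H(t)=\int\hat H(\tau)e^{\mathrm i\tau t}d\tau$ with $|\hat H|\le n$.

*Step 1: factorization.* Let $t_p(\tau)=\mathrm i^pJ_p(\tau)$ be the $p$-th Fourier coefficient of $\phi\mapsto e^{\mathrm i\tau\cos\phi}$, where $J_p$ is the Bessel function. Expanding the exponential gives, for complex $|\tau|\le1$,
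$$t_0=1-\tau^2/4+O(\tau^4),\qquad t_{\pm1}=\mathrm i\tau/2+O(\tau^3),\qquad |t_p|\le e\,|\tau|^{|p|}/|p|!.$$

On a block of size $b$, averaging $\prod_ie^{\mathrm i\tau\cos\theta_i}$ over the angles with sum $\phi$ gives
$$\Gamma_b(\phi)=\sum_pt_p^b\,e^{\mathrm ip\phi}=t_0^b+O(\tau^b).$$
Let $\mathcal H$ be the $L^2$ space of the circle with density $1+\frac12\cos\phi$. Let $U$, $W_+$ and $W_-$ be the operators on $\mathcal H$ with kernels $\Gamma_q(\phi-\phi')$, $\Gamma_k(\phi-\phi')$ and $\Gamma_k(\phi-\phi'+\pi)$. They depend analytically on $\tau$. Put
$$P=\langle U1,1\rangle=t_0^q+t_1^q/8,\qquad Q=\langle W_+1,1\rangle=t_0^k+t_1^k/8 .$$

Restriction to $z=1$ identifies $\mathcal L_{\rm odd}$ isometrically with $\mathcal H^{\otimes(M+m)}$. For odd $f$,
$$Tf(\theta)=\tfrac12\int\big(K(\theta-\theta')-K(\theta-\theta'-\theta^*)\big)f(\theta',1)\,p_+(\theta')\,d\theta' .$$
Also $K_v=\int\hat H\,t_1^vt_0^{d-v}\,d\tau$. Therefore
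$$T_{\rm odd}=\tfrac12\int\hat H\;t_0^{d_0}\;U^{\otimes M}\otimes\big(W_+^{\otimes m}-W_-^{\otimes m}\big)\,d\tau, \tag{2}$$
$$\beta_{s,u}=\int\hat H\;t_0^{d_0-s}\,t_1^{s+qu}\,P^{M-u}\,Q^m\,d\tau. \tag{3}$$

For real $\tau$ we have $|\Gamma_b|\le1$, so $U$, $W_\pm$, $P$, $Q$ and $t_1$ all have norm at most $1$. Moreover $|t_0|<1$ for $\tau\ne0$, and $t_0=O(|\tau|^{-1/2})$ at infinity. So for fixed $s$, restricting (2) and (3) to $\mathcal J=[-n^{-2/5},n^{-2/5}]$ changes them by $\exp(-\Omega(n^{1/5}))$.

*Step 2: expansion of the tensor powers.* Fix $0<\rho<1/2$ such that $t_0$, $t_1/\tau$, $P$ and $Q$ do not vanish on the disc $|\tau|\le2\rho$. Let $E$ be the projector of $\mathcal H$ onto the constants. On this disc,
$$U/P=E+\tau^q\tilde U,\qquad W_\pm/Q=E+\tau^k\tilde W_\pm,$$
where $\tilde U$ and $\tilde W_\pm$ are analytic and independent of $n$.

By the definition of $P$ we have $E\tilde UE=0$. So, relative to the constants and their complement, $E+\varepsilon\tilde U$ has upper left block $1$ and three other blocks of norm $O(|\varepsilon|)$. Its norm is at most that of the $2\times2$ matrix of these norms, which is $1+O(|\varepsilon|^2)$ for small $\varepsilon$. It follows that the function of three independent variables
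$$F(\tau,y,\zeta)=\tfrac12\Big(E+\tfrac{y}{\sqrt n}\tilde U\Big)^{\otimes M}\otimes\left[\Big(E+\tfrac\zeta m\tilde W_+\Big)^{\otimes m}-\Big(E+\tfrac\zeta m\tilde W_-\Big)^{\otimes m}\right]$$
has norm $O(1)$ on the polydisc $|\tau|\le\rho$, $|y|\le1$, $|\zeta|\le1$. By Cauchy's estimates, its coefficient of $\tau^sy^u\zeta^i$ has norm $O(\rho^{-s})$. This coefficient vanishes for $i=0$.

With $\omega=t_0^{d_0}P^MQ^m$, the right side of (2) restricted to $\mathcal J$ is
$$\int_{\mathcal J}\hat H\,\omega\,F(\tau,\sqrt n\,\tau^q,m\tau^k)\,d\tau .$$
Since $q\ge2$ and $k\ge3$, the three arguments of $F$ have modulus at most $n^{-1/5}$ on $\mathcal J$. Truncating its series at a large constant degree $L_0$ gives
$$\|T_{\rm odd}\|\le O(1)\sum_{\substack{s+u+i\le L_0\\ i\ge1}}m^in^{u/2}\left|\int_{\mathcal J}\hat H\,\omega\,\tau^{s+qu+ki}\,d\tau\right|+O(n^{-\alpha-1}). \tag{4}$$

*Step 3: trading signal blocks for background blocks.* Put $u'=u+ji$. Since $k=l+jq$, the exponent in (4) equals $(s+li)+qu'$. Hence $\tau^{s+qu+ki}/(t_1^q/P)^{u'}$ is analytic at $0$ and vanishes there to order $s+li\ge l$. As $t_1/t_0$ is a local coordinate at $0$, for any constant $L$ we can write
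$$\tau^{s+qu+ki}=\Big(\frac{t_1^q}{P}\Big)^{u'}\sum_{v=l}^{L}c_v\Big(\frac{t_1}{t_0}\Big)^v+O(|\tau|^L),$$
with coefficients $c_v$ independent of $n$. By (3), the integral in (4) is then
$$\sum_{v=l}^Lc_v\,\beta_{v,u'}+O(n^{1-2L/5}).$$
Since $m^in^{u/2}\le n^{L_0}$, a large enough $L\ge L_0$ gives the claim. ∎

We can now prove Theorem 1. By Lemma 2, each term of the sum in Proposition 2 is $O\big((m/n^{j/2})^i\big)\sigma_r(T)$. So for small $c$ and large $n$,
$$\|T_{\rm odd}\|\le\tfrac12\big(\sigma_r(T)+n^{-\alpha}\big). \tag{5}$$

Centering only modifies $T_{\rm even}$, by an operator of rank at most two. With or without centering, $\dim V_\lambda<r-2$ therefore implies $\sigma_r(T)<\lambda$. Then $\|T_{\rm odd}\|<\lambda$ by (5), so $V_\lambda$ is orthogonal to $\mathcal L_{\rm odd}$. As $r-2\ge\max(m,cn^l)$ for small $c$ and large $n$, this holds under either hypothesis of the theorem, and proves the first claim.

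If $\dim V_\lambda<m$, Lemma 1 also gives $\|T_{\rm rest}\|<\lambda$. Hence $V_\lambda\subset\mathcal L_{\rm even}$, which proves the second claim. ∎

### 5.4 Finite samples

We use the following dimension-free form of Rudelson's inequality, obtained by rescaling [15, Theorem 3.1]. If $Y_1,\dots,Y_N$ are i.i.d. in a Hilbert space and have norm at most $1$, then
$$\mathbb E\Big\|\frac1N\sum_aY_a\otimes Y_a\Big\|\le2\,\|\mathbb E\,Y_1\otimes Y_1\|+O\Big(\frac{\log N}N\Big). \tag{6}$$

**Lemma 3.** *Let $\mathcal K$ be a real symmetric kernel bounded by $1$, with operator $\mathcal T$ and sample matrix $\Phi=(\mathcal K(x_a,x_b)/N)$. For any $p\ge1$, with arbitrarily high probability,*
$$\|\Phi\|=O\Big(\|\mathcal T\|+\sqrt{\log N/N}\Big),\qquad\sigma_p(\mathcal T)=O\Big(\sigma_{\lceil p/4\rceil}(\Phi)+1/\sqrt N\Big).$$

*Proof.* The diagonal of $\Phi$ has norm at most $1/N$, so we may set it to zero.

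For the first bound, $\Phi$ is four times the average of its restrictions to $\mathcal U\times\mathcal U^c$, over all sets of indices $\mathcal U$. Hence $\mathbb E\|\Phi\|\le4\,\mathbb E\|\Phi'\|$, where $\Phi'=(\mathcal K(x_a,y_b)/N)$ and $(y_b)$ is an independent sample. Given $(y_b)$, apply (6) to the vectors $(\mathcal K(x_a,y_b)/\sqrt N)_b$. Their second moment is the Gram matrix of the functions $\mathcal K(\cdot,y_b)/\sqrt N$. Applying (6) again, now to the functions $\mathcal K(\cdot,y_b)$, gives $\mathbb E\|\Phi'\|^2\le4\|\mathcal T\|^2+O(\log N/N)$.

For the second bound, we may assume $\sigma=\sigma_p(\mathcal T)\ge C/\sqrt N$ for a large constant $C$. Let $\phi(x)\in\mathbb R^p$ list $p$ dominant orthonormal eigenfunctions, and let $\Lambda$ be the diagonal matrix of their eigenvalues. Bessel's inequality gives $\|\Lambda\phi(x)\|\le1$. So $\|\phi(x)\|^2\le\sigma^{-2}$, and $p\le N$.

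Let $\Psi$ have rows $\phi(x_a)/\sqrt N$. The matrix $\hat\Lambda=\frac N{N-1}\Psi^T\Phi\Psi$ is a U-statistic with kernel $\mathcal K(x,y)\phi(x)\phi(y)^T$. Its mean is $\Lambda$, and the conditional mean of its kernel given $x$ is $\phi(x)(\Lambda\phi(x))^T$. Computing variances,
$$\mathbb E\|\Psi^T\Psi-\mathrm{Id}\|_F^2\le\frac p{N\sigma^2},\qquad\mathbb E\|\hat\Lambda-\Lambda\|_F^2=O\Big(\frac pN+\frac{p^2}{N^2}\Big)=O\Big(\frac pN\Big).$$
For large $C$, these squared norms are at most $p/4$ and $p\sigma^2/16$ respectively, with arbitrarily high probability.

After corrections of rank at most $p/4$, the matrices $\Psi$ and $\hat\Lambda-\Lambda$ then become matrices $\Psi_1$ and $E_1$ with $\|\Psi_1\|^2\le2$ and $\|E_1\|\le\sigma/2$. All $p$ singular values of $\Lambda+E_1$ are at least $\sigma/2$, and this matrix differs from $\frac N{N-1}\Psi_1^T\Phi\Psi_1$ by rank at most $3p/4$. So $\sigma_{\lceil p/4\rceil}(\Phi)\ge\sigma/8$. ∎

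*Proof of Corollary 1.* Let $K^0$ be the average of $K$ over the group generated by $G$ and $\theta^*$, and let $\Phi^0$ be its sample matrix. It depends only on the classes of the sample points modulo this group. These classes have the same law under both components, so $\Phi^0$ is independent of the labels.

The kernel $K-K^0$ is bounded by $2$, and its operator is $0\oplus T_{\rm odd}\oplus T_{\rm rest}$. By (5) and Lemma 1, the norm of this operator is at most $\sigma_m(T)+n^{-\alpha}$. Apply the first bound of Lemma 3 to $(K-K^0)/2$, and the second to $K$ with $p=m$. ∎

## 6 Proof of Theorem 2

We keep the notation of Section 5, with $j=1$. Only Lemma 2 needs to be improved.

Since $K$ is positive definite on the torus, all $K_v$ are nonnegative. Shifting the index $a$ in (1),
$$\beta_{s,u}=8^u\sum_{a\ge u,\;b\ge0}\frac{\binom au}{\binom Mu}\binom Ma\binom mb8^{-a-b}K_{s+qa+kb},$$
and the ratio of binomial coefficients is at most $(a/M)^u$. By positivity, the terms with $a\le C\log n$ contribute at most $(8C\log n/M)^u\beta_{s,0}$.

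For the other terms, Parseval's formula gives $\binom dvK_v^2\le1$. As $d=d_0+qM+km$, we also have
$$\binom d{s+qa+kb}\ge\binom Ma^q\binom mb^k\ge\binom Ma^2\binom mb^2 .$$
So $\binom Ma\binom mbK_{s+qa+kb}\le1$, and the terms with $a>C\log n$ contribute $O(8^{-C\log n})=O(n^{-C})$.

Applying Lemma 2 to $\beta_{s,0}$, we obtain for fixed $s\ge l$, $u$ and $C$
$$|\beta_{s,u}|\le O\big((\log n/n)^u\big)\,\sigma_r(T)+O(n^{-C}).$$
Insert this in Proposition 2, with $C$ large compared to $L$ and $\alpha$. For $m\le n/\log n$ the result is
$$\|T_{\rm odd}\|\le O(m\log n/n)\,\sigma_r(T)+O(n^{-\alpha-1}).$$
This gives (5) when $m\le cn/\log n$. The conclusions of Theorem 1 and Corollary 1 follow from (5) as before. ∎

## 7 Proof of Theorem 3

We expand the kernel in polynomials adapted to the components. The coefficients are cumulant tensors, which may have Frobenius norm $\sqrt n$ but are bounded as operators. For $k\le2q$, only a few terms can then exceed $\sqrt n$, and these are the ones that the algorithm subtracts.

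### 7.1 Cumulants of concentrated measures

We identify a homogeneous polynomial $f(\xi)=\langle F,\xi^{\otimes p}\rangle$ with the symmetric tensor $F$. We use the Fischer inner product $[f,g]=p!\,\langle F,G\rangle$ and its norm. Multiplication by $\xi_i$ is adjoint to $\partial_i$, and $\sum_i\|\partial_if\|^2=p\|f\|^2$. In bounded degree, $\|fg\|=O(\|f\|\|g\|)$.

For $p\ge2$, let $\|f\|_\flat$ be the largest operator norm of $F$ viewed as an $n^a\times n^{p-a}$ matrix, over $0<a<p$. Then $\|f\|_\flat\le\|f\|\le O(\sqrt n)\|f\|_\flat$, the second inequality coming from $a=1$.

Fix a measure on $S$ with $O(1)$-concentration. Let $g_p$, $\kappa_p$ and $A_p(x)$ be the parts of degree $p$ in $\xi$ of
$$\mathbb Ee^{\langle x,\xi\rangle},\qquad\kappa(\xi)=\log\mathbb Ee^{\langle x,\xi\rangle},\qquad e^{\langle x,\xi\rangle-\kappa(\xi)} .$$
The $A_p$ are the Appell polynomials of the measure, and they have mean zero for $p\ge1$. They satisfy
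$$\langle x,\xi\rangle^p/p!=\sum_{j=0}^pg_j\,A_{p-j}(x), \tag{7}$$
so that $\|A_p(x)\|=O(n^{p/2})$ on $S$ by induction. Li and Liu [14] use these polynomials to cluster measures satisfying a Poincaré inequality. We need the corresponding variance bound under concentration alone.

**Lemma 4.** *For $f$ homogeneous of fixed degree $p$, we have $\mathbb E[A_p(x),f]^2=O(\|f\|^2)$.*

*Proof.* We first show that any polynomial $\varphi$ of degree at most $p$ satisfies
$$\mathrm{Var}\,\varphi=O(s^2),\qquad\text{where } s^2=\sum_{i=1}^p\mathbb E\|\nabla^i\varphi\|_F^2 .$$
Assume that $\varphi$ has median zero. The set where $\varphi\le0$ and $\sum_i\|\nabla^i\varphi\|_F^2\le4s^2$ has measure at least $1/4$. By concentration, each fixed moment of the distance $\varrho(x)$ to this set is $O(1)$. Taylor's formula at a nearest point gives $\varphi(x)\le2s\sum_{i=1}^p\varrho(x)^i$. The same argument applies to $-\varphi$, and the bound follows.

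Now take $\varphi=[A_p,f]$, which is centered for $p\ge1$. Since $\partial_{x_i}A_p=\xi_iA_{p-1}$, we have $\partial_i\varphi=[A_{p-1},\partial_if]$. The lemma follows by induction on $p$. ∎

**Lemma 5.** *For fixed $p\ge2$, we have $\|\kappa_p\|_\flat=O(1)$.*

*Proof.* Multiplying the generating series of the $A_p$ at $\xi$ and at $\eta$, and taking expectations, gives
$$e^{\kappa(\xi+\eta)-\kappa(\xi)-\kappa(\eta)}=1+\sum_{a,b\ge1}\langle\xi^{\otimes a},C_{ab}\,\eta^{\otimes b}\rangle .$$
Here $C_{ab}$ is the cross-covariance of the tensors of $A_a$ and $A_b$. It has operator norm $O(1)$ by Lemma 4.

Take logarithms and extract the part of bidegree $(a,p-a)$. On the left we get $\binom pa$ times the $n^a\times n^{p-a}$ matrix of $\kappa_p$. On the right we get a fixed linear combination of tensor products of the matrices $C_{a'b'}$, compressed to symmetric tensors. Its operator norm is $O(1)$. ∎

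For a mixture of type $(q,k)$, the polynomials $g_p$, $\kappa_p$ and $A_p$ with $p<k$ are common to both components. Hence
$$\delta:=\tfrac12(g_k^+-g_k^-)=\tfrac12(\kappa_k^+-\kappa_k^-)$$
satisfies $\|\delta\|_\flat=O(1)$. As $\|\delta\|^2=D^2/(4\,k!)$, this proves that $D=O(\sqrt n)$ for every $k$.

We can also justify the remark on non radial kernels in Section 2.1. For equal weights, (7) shows that the $k$-th Appell polynomial of the whole mixture is $A^{\rm mix}_k=z\delta+A_k^z$, where $A_k^z$ is that of the component $z$. It depends only on unlabeled moments. By Lemma 4, the kernel $[A_k^{\rm mix}(x),A_k^{\rm mix}(y)]$ has operator $\|\delta\|^2\,z\otimes z+O(1+D)$. Its dominant eigenfunction is therefore close to the label when $D\gg1$.

### 7.2 Decomposition of the kernel

Let $\Pi$ be the orthogonal projector onto harmonic polynomials. Its kernel is the ideal generated by $|\xi|^2$, so $\Pi(fg)=\Pi(\Pi f\cdot\Pi g)$. If $f-\Pi f=|\xi|^2g$, then
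$$2n\|g\|^2\le\big[g,\Delta(|\xi|^2g)\big]=\|f-\Pi f\|^2=[g,\Delta f],$$
where $\Delta$ is the Laplacian. It follows that
$$\|f-\Pi f\|\le\|\Delta f\|/\sqrt{2n}. \tag{8}$$

Put $Y_p(x)=\Pi\langle x,\xi\rangle^p/p!$, so that $Z_p(x,y)=[Y_p(x),Y_p(y)]$. Put $b_j=\Pi g_j$ for $j<k$, and $\bar A_p=\Pi A_p$, where $A_k$ is taken in the component of the point. On the sphere $\Delta g_k^\pm=ng_{k-2}$, so $\delta$ is harmonic.

Moments and cumulants of positive order less than $q$ are rotation invariant, hence multiples of $|\xi|^2$. So $b_j=0$ for $1\le j<q$. For $q\le j<k\le2q$, any product of several cumulants of total degree $j$ has a factor of degree less than $q$. Thus $b_j=\Pi\kappa_j$. We claim that
$$\|b_j\|_\flat=O(1),\qquad\text{and hence}\qquad\|b_j\|=O(\sqrt n). \tag{9}$$
For $j=2$, this holds because $b_2$ is the traceless part of a bounded matrix. For $j\ge3$, the tensor of $\Delta\kappa_j$ is a constant multiple of the contraction of $\kappa_j$ with the identity. So $\|\Delta\kappa_j\|=O(\sqrt n)$ by Lemma 5, and $\|\kappa_j-b_j\|=O(1)$ by (8).

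Projecting (7), we obtain, up to additive constants common to both components,
$$Y_k=z\delta+\bar A_k+\sum_{j=q}^{k-1}\Pi(b_j\bar A_{k-j}),\qquad Y_p=\bar A_p\quad(1\le p\le k-q). \tag{10}$$

**Lemma 6.** *Let $q\le j,j'<k\le2q$, and let $f,f'$ be harmonic of degrees $k-j$ and $k-j'$. Then*
$$[\Pi(b_jf),\Pi(b_{j'}f')]=\mathbf 1_{j=j'}\|b_j\|^2[f,f']+\mathbf 1_{j=j'=q=k/2}\,[b_q,f][b_q,f']+O(\sqrt n)\|f\|\|f'\| .$$

*Proof.* The polynomial $\Delta(b_jf)=2\sum_i\partial_ib_j\,\partial_if$ has norm $O(\sqrt n)\|f\|$. By (8), dropping both projectors changes the left side by $O(\|f\|\|f'\|)$.

Let $B,F,B',F'$ be the tensors of $b_j,f,b_{j'},f'$. Then $[b_jf,b_{j'}f']$ is the sum of the $k!$ complete contractions of $B\otimes F$ with $B'\otimes F'$. Consider one that pairs $i$ indices of $B$ with indices of $B'$. It is the inner product of two tensors: $B$ contracted with $F'$ along $j-i$ indices, and $B'$ contracted with $F$ along $j'-i$ indices.

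By (9), the first tensor has norm $O(\sqrt n)\|f'\|$, and even $O(\|f'\|)$ if $0<i<j$. The second is bounded in the same way. So the contraction is $O(\sqrt n)\|f\|\|f'\|$ unless $i=j=j'$ or $i=0$.

The contractions with $i=j=j'$ add up to $\|b_j\|^2[f,f']$. The case $i=0$ requires $j+j'\le k$, hence $j=j'=q=k/2$. These contractions add up to $[b_q,f][b_q,f']$. ∎

Let $w=(z,\bar A_1,\dots,\bar A_k)$, viewed as a vector valued function of the labeled point. Let $\psi=[b_q,\bar A_q]$ if $k=2q$, and $\psi=0$ otherwise. Put $\mathcal E=1+D$ if $k=q$, and $\mathcal E=\sqrt n$ otherwise.

Expand $Z_k$ using (10). Apart from $\|\delta\|^2zz'$, the terms are of three kinds.

- Those containing $\bar A_k$ are bilinear forms in $w$ of norm $O(\mathcal E)$, by Cauchy–Schwarz and (9).
- Those pairing $\delta$ with some $b_j$ also have norm $O(\mathcal E)$, because $|[\delta,b_jf]|=O(\|\delta\|_\flat\|b_j\|\|f\|)$.
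- The others are given by Lemma 6.

So, up to terms depending on only one of the labeled points $(x,z)$ and $(y,z')$,
$$Z_k-\sum_{j=q}^{k-1}\|b_j\|^2Z_{k-j}=\|\delta\|^2zz'+\psi(x)\psi(y)+\big\langle w(x,z),\mathcal B\,w(y,z')\big\rangle, \tag{11}$$
where $\mathcal B$ is an operator of norm $O(\mathcal E)$.

### 7.3 Finite samples

All bounds in this subsection hold with arbitrarily high probability. Lemma 4 gives $\|\mathbb E\,w\otimes w\|=O(1)$, and $\|w\|^2=O(n^k)$ everywhere. By (6) and the assumption on $N$, the empirical second moment of $w$ has norm $O(1)$.

For $q\le j<k$, let $\hat b_j$ be the sample mean of $Y_j$, so that $\gamma_j=\|\hat b_j\|^2$. We have $\mathbb E\|\hat b_j-b_j\|^2\le n^j/N=O(1/n)$. Together with (9), this gives $\gamma_j=\|b_j\|^2+O(1)$. Using $\gamma_j$ in (11) therefore changes $\mathcal B$ by $O(1)$.

Centering removes the terms that depend on a single point. Hence
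$$\Phi=\|\delta\|^2uu^T+vv^T+O(\mathcal E)$$
in operator norm, where $u$ and $v$ are the centered versions of $(z_a/\sqrt N)_a$ and $(\psi(x_a)/\sqrt N)_a$.

Every entry of $u$ has the sign of its label and magnitude $\Theta(1/\sqrt N)$. The function $\psi$ has mean zero and variance $O(n)$ in each component. So $\|v\|=O(\sqrt n)$ and $\langle u,v\rangle=O(\sqrt{n/N})$. It follows that
$$\Phi u=\|\delta\|^2\|u\|^2\,u+O(\mathcal E),$$
while all eigenvalues of $\Phi$ except the two dominant ones are $O(\mathcal E)$. Projecting this identity on the remaining eigenvectors shows that $u$ makes an angle $O(\mathcal E/D^2)=O(1/R)$ with the dominant plane.

Finally, when $k=2q$, the vector $\hat v$ is obtained from $v$ by replacing $b_q$ with $\hat b_q$ in the first argument of $[b_q,\bar A_q]$. So $\|\hat v-v\|=O(n^{-1/2})$, and $\|\hat v\hat v^T-vv^T\|=O(1)$. In all cases, then,
$$\Phi-\hat v\hat v^T=\|\delta\|^2uu^T+O(\mathcal E).$$
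Up to sign, its dominant unit eigenvector is within $O(1/R)$ of $u/\|u\|$. Each misclassified point contributes $\Omega(1/N)$ to the squared distance between these two vectors, which gives the stated error rate. ∎
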